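# Recursive Teaching of Linear Sets: A Quadratic Lower Bound in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Simon and Zilles proved that every infinite linear subset of $\mathbb N_0$ with constant 0 can be taught recursively with a number of examples that does not depend on how many periods the competing sets have. We determine how far this extends to $\mathbb N_0^m$. Fix an infinite linear set $L$ with constant 0, and let the competitors be all such sets with at most $k$ periods. The cost of teaching $L$ is bounded in $k$ exactly when finitely many axis-parallel lines cover the complement of $L$. Otherwise it is $\Theta(k)$ if $L$ has a nonzero point on every axis, and at least $k^2/4-O(k)$ if it does not. The implied constants depend on $L$. The quadratic bound already applies to the planar set $\langle(1,0),(1,1)\rangle$. We obtain $\Omega(k^2)$ lower bounds also for the planar linear sets with constant 0 and exactly $k$ minimal periods, and for teaching the numerical semigroups with at most $k$ generators in finitely many stages.

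## 1 Introduction

A linear set consists of all points obtained from a constant vector by repeatedly adding vectors from a finite list of periods. Finite unions of such sets describe the letter counts of context-free languages [6], and their learnability was studied by Abe [1] and Takada [10]. We consider infinite linear sets with constant 0, that is, nontrivial finitely generated submonoids of $\mathbb N_0^m$.

In the classical teaching model [5, 9], a teacher presents labelled examples that exclude every concept except the target. In the recursive model [11], concepts are taught in stages, and those of earlier stages need not be excluded. The resulting sample complexity is the *recursive teaching dimension* (RTD).

Gao, Simon and Zilles [4] applied these models to linear sets. Three of their findings are our starting point.

1. A linear subset of $\mathbb N_0$ with least positive element $n$ can be reached using at most $2n-1$ examples per concept, however many periods the competitors have [4, Theorem 13].
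2. The cofinite linear subsets of $\mathbb N_0$ with at most $k$ periods have RTD at most $k$, by a sequence with infinitely many stages [4, Theorem 15].
3. In the plane, the ray $\langle(0,1)\rangle$ cannot be reached with samples of bounded size once two periods are allowed. However, the class of sets that need exactly two periods has RTD 3 or 4 [4, Proposition 21 and Theorem 22].

Gao, Ries, Simon and Zilles [3] later replaced the stages by an arbitrary preference order. In their model, $k$ positive examples suffice for $k$ periods in every dimension. The finite lower bounds that these two papers give for linear sets are all at most linear in $k$.

One might therefore expect recursive teaching to cost $O(k)$ examples in the plane, once degenerate sets such as rays are removed. We show that it does not, and we identify a limit to each of the three findings. Theorem 11 characterises the sets, in every dimension, whose cost is independent of $k$, and divides the remaining sets into a linear case and an at least quadratic case. Theorem 6 shows that the cofinite sets need $\lfloor(k-1)^2/4\rfloor$ examples if only finitely many stages are allowed. Theorem 12 shows that the planar value for exactly two periods is 3, while for exactly $k$ periods it is $\Omega(k^2)$. We do not prove upper bounds matching the quadratic lower bounds.

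All three quadratic bounds come from one construction. It gives numerical semigroups with about $k/2$ small and $k/2$ large generators, in which any small generator can be subtracted from any large one. Each subtraction enlarges the semigroup, no negative example excludes two of the enlargements, and the process can be repeated any prescribed number of times.

## 2 Preliminaries

We write $\mathbb N=\{1,2,\ldots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $[r]=\{1,\ldots,r\}$. The $i$th unit vector, in any dimension, is $e_i$. Vectors are compared coordinatewise, and a *down-set* is a set of nonnegative integer vectors that is closed downwards. Put
$$q(k)=\lfloor (k-1)^2/4\rfloor .$$

### 2.1 Linear Sets

For finite $P\subset\mathbb N_0^m$, let $\langle P\rangle$ be the set of nonnegative integer combinations of $P$. From now on, a *linear set* is a set $\langle P\rangle\ne\{0\}$.

An *atom* of a linear set is a nonzero element that is not a sum of two nonzero elements. The atoms form the unique minimal set of periods. A *factorisation* of an element expresses it as a sum of atoms, and its *length* is the number of summands. A linear set *meets* the $i$th axis if it contains $ne_i$ for some $n\in\mathbb N$, and otherwise *misses* it.

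Extending the notation of [4], we use the following classes.

- $\mathrm{LINSET}^m$: all linear subsets of $\mathbb N_0^m$.
- $\mathrm{LINSET}^m_k$ and $\mathrm{LINSET}^m_{=k}$: those with at most $k$ and exactly $k$ atoms, respectively.
- $\text{CF-LINSET}_k$: the cofinite members of $\mathrm{LINSET}^1_k$, also known as numerical semigroups with at most $k$ generators.

### 2.2 Recursive Teaching Dimension

A *sample* is a set of points labelled $+$ or $-$. A set is *consistent* with a sample if it contains all its positive examples and none of its negative examples. For $L\in\mathcal L$, let $\mathrm{TD}(L,\mathcal L)$ be the least size of a sample with which $L$, and no other member of $\mathcal L$, is consistent.

**Definition 1.** [4, 11] A *teaching subsequence* for $\mathcal L$ is a finite or infinite sequence $((\mathcal F_0,d_0),(\mathcal F_1,d_1),\ldots)$ whose *stages* $\mathcal F_i$ are disjoint nonempty subclasses of $\mathcal L$, with $d_i=\mathrm{TD}(L,\mathcal L\setminus\bigcup_{j<i}\mathcal F_j)$ for all $L\in\mathcal F_i$. Its *order* is $\sup_i d_i$. It *covers* $\mathcal L'$ if $\mathcal L'\subseteq\bigcup_i\mathcal F_i$, and it is a *teaching sequence* if it covers $\mathcal L$. The least order of a teaching subsequence covering $\mathcal L'$ is $\mathrm{RTD}(\mathcal L',\mathcal L)$, and $\mathrm{RTD}(\mathcal L)=\mathrm{RTD}(\mathcal L,\mathcal L)$.

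A *schedule* for $\mathcal L$ assigns to each $L$ in some subclass, its *domain*, a rank $\rho(L)\in\mathbb N_0$ and a finite sample $T(L)$ consistent with $L$. We require that every other member of $\mathcal L$ consistent with $T(L)$ lie in the domain and have smaller rank. The next lemma is a form of the finite-depth criterion used in [3, 4].

**Lemma 2.** *For $d\in\mathbb N_0$, one has $\mathrm{RTD}(\mathcal L',\mathcal L)\le d$ iff some schedule for $\mathcal L$ has a domain containing $\mathcal L'$ and samples of size at most $d$.*

**Proof.** Given a teaching subsequence, take stage numbers as ranks and smallest teaching sets as samples.

Conversely, process the ranks in increasing order. Among the remaining concepts of the current rank, remove as one stage those whose TD with respect to the remaining class is largest. This largest value is at most $d$ and drops after each removal. So each rank is exhausted within $d+1$ stages. ∎

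For $d,h\in\mathbb N$, a *$(d,h)$-grid* is a family of sets $L_x$, $x\in\{0,\ldots,h\}^d$, with the following property. For every $x\in\{0,\ldots,h-1\}^d$, the sets $L_{x+e_1},\ldots,L_{x+e_d}$ properly contain $L_x$, and the differences $L_{x+e_i}\setminus L_x$ are pairwise disjoint. We call $L_0$ the *base* of the grid. The following descent argument is modelled on the proof of [4, Proposition 21].

**Lemma 3.** *Suppose that every sample of a schedule for $\mathcal L$ has fewer than $d$ negative examples. Let $L$ be in the domain and let $h>\rho(L)$. Then no $(d,h)$-grid in $\mathcal L$ has a base consistent with $T(L)$.*

**Proof.** Such a base would lie in the domain and have rank at most $\rho(L)$. Let $L_x$ be in the domain, with all coordinates of $x$ below $h$. One of the $d$ disjoint differences $L_{x+e_i}\setminus L_x$ contains no negative example of $T(L_x)$. The corresponding $L_{x+e_i}$ is consistent with $T(L_x)$, so it lies in the domain and has smaller rank. Starting from $x=0$, we can take $h$ such steps, which produces a negative rank. ∎

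## 3 Cofinite Linear Subsets of $\mathbb N_0$

We first encode down-sets as numerical semigroups. The set $S$ below is a classical symmetric semigroup, and adjoining large gaps to a semigroup is a standard operation; see [2, 7]. The parameters are chosen to secure Assertion (II), which will let us move the construction into higher dimensions.

**Lemma 4.** *Let $p\ge2$, $H\ge1$ and $V=\{0,\ldots,H\}^p$. There are a cofinite linear set $S\subseteq\mathbb N_0$ and an injection $\gamma:V\to\mathbb N\setminus S$ such that:*

(I) *if $D\subseteq V$ is a down-set with $r$ maximal elements, then $S\cup\gamma(D)$ is a linear set with exactly $p+r$ atoms;*

(II) *$\gamma(v)+1\in S$ for all $v\in V$.*

**Proof.** Choose an odd $a_1>4p(H+1)$. Put $a_2=a_1+2$, and $a_{i+1}=a_1\cdots a_i+1$ for $2\le i<p$. These numbers are pairwise coprime. Define
$$A=a_1\cdots a_p,\qquad b_i=A/a_i,\qquad S=\langle b_1,\ldots,b_p\rangle,\qquad F=\sum_i(a_i-1)b_i-A .$$
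Then
$$(H+1)\sum_i b_i<A/4\qquad\text{and}\qquad b_1\equiv2\pmod{a_1}.\tag{1}$$

Every integer $z$ can be written as $\sum_i x_ib_i$ with $x_i\in\mathbb Z$, and $z$ determines each $x_i$ modulo $a_i$. Put $\kappa(z)=\sum_i\lfloor x_i/a_i\rfloor$. The identity
$$z=\sum_i(x_i\bmod a_i)\,b_i+\kappa(z)A$$
shows that $\kappa(z)$ is well defined and that $z\in S$ iff $\kappa(z)\ge0$.

Since $\lfloor(a-1-x)/a\rfloor=-\lfloor x/a\rfloor$, we have $\kappa(F-z)=-1-\kappa(z)$. Hence exactly one of $z$ and $F-z$ lies in $S$. In particular, $S$ contains every integer above $F$.

For $v\in\mathbb Z^p$ let $\gamma(v)=F-\sum_iv_ib_i$. If all $v_i\le H$, the formula for $\kappa$ gives
$$\gamma(v)\in S\iff v_i<0\text{ for some }i.\tag{2}$$
Reduction modulo each $a_i$ shows that $\gamma$ is injective on $V$. For $v\in V$, (1) gives $\gamma(v)>(p-1)A-A/4$. So $\gamma(v)$ exceeds both $F/2$ and every $b_i$.

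*Assertion (I).* The sum of two elements of $\gamma(D)$ exceeds $F$, so it lies in $S$. For $v\in D$, the number $\gamma(v)+b_i=\gamma(v-e_i)$ lies in $\gamma(D)$ if $v_i>0$, and in $S$ otherwise. Thus $S\cup\gamma(D)$ is closed under addition. It is generated by the $b_i$ and the numbers $\gamma(v)$ with $v$ maximal in $D$.

Each $b_i$ is an atom: it is smaller than all elements of $\gamma(D)$, and it is the only one of $b_1,\ldots,b_p$ not divisible by $a_i$. Now let $v$ be maximal in $D$, and suppose that $\gamma(v)$ is a sum of two or more of the generators. As $\gamma(v)\notin S$, exactly one summand has the form $\gamma(w)$ with $w\in D$. So $\gamma(v)=\gamma(w-x)$ for some nonzero $x\in\mathbb N_0^p$. By (2), $w-x\in V$. Injectivity gives $v=w-x$, contradicting maximality.

*Assertion (II).* Suppose $\gamma(v)+1\notin S$. Then $F-\gamma(v)-1\in S$, so
$$\sum_iv_ib_i-1=\sum_iu_ib_i$$
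for some $u\in\mathbb N_0^p$. By (1), both $u_1$ and $v_1$ lie in $[0,a_1/4)$. Reducing modulo $a_1$ shows that $a_1$ divides $2(u_1-v_1)+1$. This is impossible, since that number is odd and has absolute value less than $a_1$. ∎

**Proposition 5.** *For all $k\ge3$ and $h\ge1$ there is a $(q(k),h)$-grid $(S_x)$ of cofinite linear subsets of $\mathbb N_0$, each with exactly $k$ atoms, such that*
$$z\in S_{x+e_i}\setminus S_x\ \Longrightarrow\ z+1\in S_x.\tag{3}$$

**Proof.** Put $r=\lfloor(k-1)/2\rfloor$ and $p=k-r$, so that $r(p-1)=q(k)$. Apply Lemma 4 with $H=r(h+1)$. Index the coordinates of $x$ by pairs $(j,i)\in[r]\times[p-1]$. Define $c_j(x)\in V$ by
$$c_j(x)_i=(r-j)(h+1)+x_{j,i}\quad(i<p),\qquad c_j(x)_p=j .$$
If $j<l$, then for all $x,x'$ the vector $c_j(x)$ is larger than $c_l(x')$ in each of the first $p-1$ coordinates and smaller in the last. So $c_1(x),\ldots,c_r(x)$ are pairwise incomparable.

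Let $D_x$ be the down-set that they generate, and put $S_x=S\cup\gamma(D_x)$. By Lemma 4, $S_x$ has exactly $k$ atoms and (3) holds.

Fix $x$ with all coordinates below $h$, and write $c_j=c_j(x)$. Increasing $x_{j,i}$ by one replaces $c_j$ by $c_j+e_i$, which strictly enlarges $D_x$. Suppose that $v\le c_j+e_i$ and $v\le c_l+e_{i'}$, where $(j,i)\ne(l,i')$ and $j\le l$.

- If $j=l$, then $i\ne i'$, and hence $v\le c_j$.
- If $j<l$, the second inequality bounds the first $p-1$ coordinates of $v$ by those of $c_j$, and the first gives $v_p\le j$. Again $v\le c_j$.

So two different enlargements of $D_x$ share no new point. As $\gamma$ is injective with image disjoint from $S$, the family $(S_x)$ is a grid. ∎

With infinitely many stages, $\text{CF-LINSET}_k$ can be taught with order $k$ [4, Theorem 15]. No finite number of stages comes close to this for large $k$.

**Theorem 6.** *For $k\ge3$, every teaching sequence for $\text{CF-LINSET}_k$ with finitely many stages has order at least $\lfloor(k-1)^2/4\rfloor$.*

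**Proof.** Suppose that a sequence with $h$ stages has smaller order. The associated schedule has all ranks below $h$. This contradicts Lemma 3, with $L$ the base of the grid from Proposition 5. ∎

## 4 Linear Subsets of $\mathbb N_0^m$

The least positive element of the sets $S_x$ grows with $h$. In dimension one, this lets the teacher postpone larger grids to later stages. If a set $L$ misses an axis, however, arbitrarily large grids can be placed far out on that axis, and their bases must all precede $L$.

The difficulty is that adding $L$ to a grid might make its differences overlap. The next lemma, together with (3), prevents this. We use Gordan's lemma: the nonnegative integer solutions of a homogeneous linear system with integer coefficients form a finitely generated monoid (see [8, Section 16.4]).

**Lemma 7.** *Let $L\in\mathrm{LINSET}^m$ miss the axis with unit vector $e$. There are arbitrarily large $M\in\mathbb N$ such that every nonempty intersection of $L$ with a coset of $\mathbb ZMe$ has the form $\{z,z+Me,\ldots,z+\ell Me\}$ with $\ell\in\mathbb N_0$.*

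**Proof.** Every atom has a positive coordinate in a direction other than $e$. Hence $L$ has finitely many points on each line parallel to $e$. It suffices to find arbitrarily large $M$ such that $z,z+jMe\in L$ with $j\ge2$ implies $z+Me\in L$.

Let $P$ be the matrix whose $s$ columns are the atoms of $L$. By Gordan's lemma, the monoid
$$W=\{(\alpha,\beta)\in\mathbb N_0^s\times\mathbb N_0^s:\ P\beta-P\alpha\in\mathbb Ze\}$$
has a finite generating set. Say that $(\alpha,\beta)$ has *value* $c$ if $P\beta-P\alpha=ce$. Let $C\in\mathbb N$ bound the values of the generators from above. Let $M$ be any multiple of $C!$ with $M\ge C\cdot C!$.

Suppose that $z=P\alpha$ and $z+jMe=P\beta$, with $j\ge2$. Write $(\alpha,\beta)$ as a sum of generators of $W$. The positive values of the summands total at least $2M$.

For each $c\in[C]$, group the summands of value $c$ into bundles of total value $C!$, leaving over less than $C!$. The bundles have total value at least $2M-C\cdot C!\ge M$, so we can choose $M/C!$ of them. Their sum $(\alpha',\beta')$ has value $M$ and satisfies $\alpha'\le\alpha$. Therefore
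$$z+Me=P(\alpha-\alpha'+\beta')\in L.\qquad∎$$

**Theorem 8.** *Let $L\in\mathrm{LINSET}^m$ have $s$ atoms and miss the axis with unit vector $e$, and let $k\ge s+3$. Let $\mathcal L$ be any class containing $L$ and all sets $L+\langle Q\rangle$ with $Q\subset\mathbb Ne$ and $1\le|Q|\le k-s$. Then every schedule for $\mathcal L$ whose domain contains $L$ has a sample with at least $q(k-s)$ negative examples. In particular,*
$$\mathrm{RTD}(\{L\},\mathcal L)\ge\lfloor(k-s-1)^2/4\rfloor .$$

**Proof.** Suppose that all samples have fewer negative examples, and let $h=\rho(L)+1$. Take the $(q(k-s),h)$-grid $(S_x)$ from Proposition 5. Take $M$ from Lemma 7, larger than every coordinate occurring in $T(L)$. Define
$$K_x=L+\{jMe:j\in S_x\}\in\mathcal L .$$
The set $K_0$ contains $L$, and each point of $K_0\setminus L$ has a coordinate at least $M$. So $K_0$ is consistent with $T(L)$. By Lemma 3, it remains to show that $(K_x)$ is a grid.

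Clearly $K_x\subseteq K_{x+e_i}$. The inclusion is proper, because $K_x\cap\mathbb N_0e=\{jMe:j\in S_x\}$.

We check disjointness on each coset $Z$ of $\mathbb ZMe$. If $Z$ is disjoint from $L$, it is disjoint from every $K_x$. Otherwise $L\cap Z=\{z+jMe:j\in I\}$ for some $z$ and some $I=\{0,\ldots,\ell\}$, and then
$$K_x\cap Z=\{z+jMe:\ j\in S_x+I\}.$$
Let $u\in S_{x+e_i}\setminus S_x$ and $1\le a\le\ell$. By (3), $u+a=(u+1)+(a-1)\in S_x+I$. Consequently
$$(S_{x+e_i}+I)\setminus(S_x+I)\subseteq S_{x+e_i}\setminus S_x .$$
The sets on the right are pairwise disjoint as $i$ varies. Hence so are the differences $K_{x+e_i}\setminus K_x$ within $Z$. ∎

The assumption that $L$ misses an axis cannot be dropped. The following upper bound uses Apéry sets, a standard tool of semigroup theory [7].

**Proposition 9.** *Let $k\ge m$ and $\mathcal L'\subseteq\mathcal L\subseteq\mathrm{LINSET}^m$. Suppose that each member of $\mathcal L'$ meets every axis and has at most $k$ atoms, and that all its supersets in $\mathcal L$ belong to $\mathcal L'$. Then $\mathrm{RTD}(\mathcal L',\mathcal L)\le k+m(k-m)$.*

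**Proof.** For $L\in\mathcal L'$, let $B(L)=\{n_1e_1,\ldots,n_me_m\}$ consist of the least nonzero points of $L$ on the axes. These are atoms. Let $Y(L)$ be the set of the other atoms, so that $|Y(L)|\le k-m$. Put $\nu(L)=n_1\cdots n_m$ and
$$\mathrm{Ap}(L)=\{w\in L:\ w-b\notin L\text{ for all }b\in B(L)\}.$$
Then $Y(L)\subseteq\mathrm{Ap}(L)$. For any atom $y$, the point $\nu(L)y$ is a nonzero element of $\langle B(L)\rangle$. Hence every factorisation of an element of $\mathrm{Ap}(L)$ has length less than $k\nu(L)$.

For $y\in Y(L)$, consider the factorisations of elements of $\mathrm{Ap}(L)$ in which $y$ occurs. Let $\lambda_L(y)$ be their greatest length, attained at an element $w_y$. Define
$$\Phi(L)=\sum_{y\in Y(L)}k^{\lambda_L(y)} .$$
The positive examples of $T(L)$ are the atoms of $L$. Its negative examples are those points $w_y-b$, with $y\in Y(L)$ and $b\in B(L)$, that lie in $\mathbb N_0^m$. Thus $|T(L)|\le k+m(k-m)$.

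Let $K\in\mathcal L\setminus\{L\}$ be consistent with $T(L)$. Then $K\supsetneq L$, so $K\in\mathcal L'$ and $\nu(K)\le\nu(L)$. We claim that equality implies $\Phi(K)>\Phi(L)$.

If equality holds, then $B(K)=B(L)$, and the negative examples ensure that each $w_y$ lies in $\mathrm{Ap}(K)$. Refining the chosen factorisation of $w_y$ into atoms of $K$ gives $\lambda_K(y)\ge\lambda_L(y)$ for $y\in Y(L)\cap Y(K)$. If $Y(L)\subseteq Y(K)$, this inclusion is proper and the claim follows.

Otherwise choose $y\in Y(L)\setminus Y(K)$ with $\lambda=\lambda_L(y)$ greatest. A factorisation of $y$ in $K$ has length at least two. As $y$ is an atom of $L$, that factorisation contains an atom $z\notin L$, so $z\in Y(K)\setminus Y(L)$. Refining the factorisation of $w_y$ gives $\lambda_K(z)\ge\lambda+1$. Hence
$$\Phi(K)-\Phi(L)\ge k^{\lambda+1}-(k-m)k^\lambda>0,$$
proving the claim.

For each value of $\nu$, only finitely many values of $\Phi$ occur. List the pairs $(\nu,\Phi)$ by increasing $\nu$ and, for equal $\nu$, by decreasing $\Phi$. Positions in this list are the ranks of a schedule, and Lemma 2 applies. ∎

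For $m=1$ the proposition covers all of $\mathrm{LINSET}^1_k$, so the plane is the first dimension in which the RTD can be superlinear. There, adding one concept to a class can make the difference.

**Corollary 10.** *Let $k\ge5$, and let $\mathcal A_k$ consist of the members of $\mathrm{LINSET}^2_k$ that meet both axes. Then*
$$\mathrm{RTD}(\mathcal A_k)\le3k-4,\qquad \mathrm{RTD}\big(\mathcal A_k\cup\{\langle(1,0),(1,1)\rangle\}\big)\ge\lfloor(k-3)^2/4\rfloor .$$
*The lower bound also holds for the class of all members of $\mathrm{LINSET}^2_k$ that are not contained in a line.*

**Proof.** The upper bound is Proposition 9. For the lower bounds, apply Theorem 8 with $L=\langle(1,0),(1,1)\rangle$ and $e=(0,1)$. Every set $L+\langle Q\rangle$ in that theorem belongs to $\mathcal A_k$. ∎

We can now say exactly which sets admit an analogue of [4, Theorem 13].

**Theorem 11.** *Let $L\in\mathrm{LINSET}^m$ have $s$ atoms, and put $f_L(k)=\mathrm{RTD}(\{L\},\mathrm{LINSET}^m_k)$ for $k\ge s$. Exactly one of the following cases occurs.*

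(I) *Finitely many axis-parallel lines cover $\mathbb N_0^m\setminus L$. Then $f_L$ is bounded.*

(II) *There is no such cover, and $L$ meets every axis. Then $k-s-n\le f_L(k)\le k+m(k-m)$, where $n\in\mathbb N$ is any number with $n\mathbb N_0^m\subseteq L$.*

(III) *$L$ misses an axis. Then $f_L(k)\ge\lfloor(k-s-1)^2/4\rfloor$ for $k\ge s+3$.*

*Moreover, $\mathrm{RTD}(\{L\},\mathrm{LINSET}^m)$ is finite precisely in Case (I).*

**Proof.** If $L$ misses an axis, then $m\ge2$, and infinitely many lines parallel to that axis each contain infinitely many points of $\mathbb N_0^m\setminus L$. So Cases (I) and (III) exclude each other, and exactly one case occurs.

*Case (I).* Since $L$ meets every axis, $n\mathbb N_0^m\subseteq L$ for some $n$. Suppose that $c$ axis-parallel lines cover the complement, and let $K\supseteq L$ be linear. An atom of $K$ is either an atom of $L$ or a point of one of these lines. Two atoms on the same line cannot be congruent modulo $n$. So $K$ has at most $s+cn$ atoms.

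Apply Proposition 9 to the supersets of $L$. It bounds both $f_L(k)$ and $\mathrm{RTD}(\{L\},\mathrm{LINSET}^m)$ by $(m+1)(s+cn)$.

*Case (II).* The upper bound is Proposition 9. For the lower bound, assume that $r=k-s-n\ge1$.

For each $c$, the points with at most one coordinate above $c$ lie on finitely many axis-parallel lines. So the complement of $L$ has points with two arbitrarily large coordinates. By the pigeonhole principle we may fix these two coordinates, say the first two, and the residue $g\in\{0,\ldots,n-1\}^m$ of the points modulo $n$. Since $L+n\mathbb N_0^m\subseteq L$, it follows that
$$g+n(\alpha e_1+\beta e_2)\notin L\qquad\text{for all }\alpha,\beta\in\mathbb N_0.\tag{4}$$

If $w\in L$ and $w-ne_1\notin L$, then a factorisation of $w$ uses each atom with positive first coordinate fewer than $n$ times. So the first coordinates of all such $w$ are bounded by some $C\in\mathbb N$.

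Suppose that a schedule has $L$ in its domain and fewer than $r$ negative examples in each sample. Put $h=\rho(L)+1$ and $G=C+h+1$. Choose an integer $R>rG$ exceeding all coordinates in $T(L)$. For $x\in\{0,\ldots,h\}^r$, let $K_x$ be generated by $L$ and the points
$$y_j=g+n(R+jG-x_j)e_1+n(R+r-j)e_2\qquad(j\in[r]),$$
$$z_i=ig+2nR(e_1+e_2)\qquad(2\le i\le n+1).$$
Then $K_x$ has at most $k$ atoms and is consistent with $T(L)$.

A sum of two or more of these points has the form $ig+n(\alpha e_1+\beta e_2)$, with $i\ge2$ and $\alpha,\beta\ge2R$. It therefore lies in $z_{i'}+n\mathbb N_0^m$, where $i'\equiv i\pmod n$. Thus
$$K_x=L\cup\bigcup_j(y_j+L)\cup\bigcup_i(z_i+L).$$

Increasing $x_j$ by one replaces $y_j$ by $y_j'=y_j-ne_1$ and gives a superset of $K_x$. The point $y_j'$ is new, for the following reasons. By (4), it is not in $L$. Its first coordinate is too small for it to lie in any $z_i+L$, or in $y_l+L$ with $l\ge j$. Its second coordinate is too small for it to lie in $y_l+L$ with $l<j$.

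Every new point has the form $y_j'+w$ with $w\in L$ and $w-ne_1\notin L$. So its first coordinate exceeds that of $y_j'$ by between 0 and $C$. For different $j$, the first coordinates of the points $y_j'$ differ by at least $n(G-h)>C$. Hence $(K_x)$ is an $(r,h)$-grid, contradicting Lemma 3.

*Case (III).* This is Theorem 8.

The lower bound arguments in Cases (II) and (III) also apply to schedules for $\mathrm{LINSET}^m$, with $k$ arbitrarily large. This proves the last statement. ∎

## 5 Linear Subsets of $\mathbb N_0^2$ With Exactly $k$ Atoms

Theorem 8 exploits a target with fewer atoms than its competitors. The class $\mathrm{LINSET}^2_{=2}$ studied in [4] has no such targets. We determine its RTD, and then show that fixing the number of atoms does not avoid quadratic growth. The idea is to merge many atoms of the target, which makes room for a grid.

**Theorem 12.** (I) $\mathrm{RTD}(\mathrm{LINSET}^2_{=2})=3$.

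(II) *For $k\ge8$, $\mathrm{RTD}(\mathrm{LINSET}^2_{=k})\ge\lfloor k/8\rfloor^2$.*

**Proof.** *Assertion (I).* The value is 3 or 4 by [4, Theorem 22(III)], so it suffices to give a schedule with three examples per concept.

Let $L$ have atoms $u_1,u_2$, and let $\mu(L)$ be the larger of their $\ell_1$-norms. Label both atoms positively. If they are linearly dependent, write $u_1=au$ and $u_2=bu$, with $u\in\mathbb N_0^2$ and coprime $a,b\ge2$. In this case add the negative example $u$.

Suppose that another member $K$ of the class, with atoms $v_1,v_2$, is consistent with this sample. Then $K\supsetneq L$. Neither $\langle v_1\rangle$ nor $\langle v_2\rangle$ contains both $u_1$ and $u_2$. This is clear for independent $u_1,u_2$, and in the dependent case it would force $u\in K$. So each $v_i$ occurs in a factorisation of $u_1$ or $u_2$, which gives $\mu(K)\le\mu(L)$.

Let $\rho(L)$ be the number of proper supersets $L'$ of $L$ in the class with $\mu(L')\le\mu(L)$. This number is finite. Every set counted by $\rho(K)$ is counted by $\rho(L)$, and so is $K$ itself. Hence $\rho(K)<\rho(L)$.

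*Assertion (II).* Put $t=\lfloor k/8\rfloor$. Suppose that a schedule for the whole class has fewer than $t^2$ negative examples in each sample.

Apply Lemma 4 with $p=k-4t\ge4t$ and $H=1$. Let $D=\{0,e_1,\ldots,e_{4t}\}$ and
$$L=(S\cup\gamma(D))\times\{0\}.$$
This set has exactly $k$ atoms.

Define a graph on $[4t]$ as follows. Consider each negative example of $T(L)$ of the form $(\gamma(v),0)$, where $v\in\{0,1\}^p$ has support in $[4t]$. As $v\notin D$, the support has at least two elements. Join two of them by an edge.

The graph has fewer than $t^2$ edges. Colour it properly with the least possible number $\chi$ of colours. Any two colour classes are joined by an edge, so $\binom\chi2<t^2$, and therefore $\chi\le2t-1$.

Let $D'\supseteq D$ be the down-set generated by the indicator vectors of the colour classes, and put $S'=S\cup\gamma(D')$. No member of $D'$ has an edge inside its support. Hence $S'\times\{0\}$ is consistent with $T(L)$. By Lemma 4, $S'$ has exactly $k-k'$ atoms, where $k'=4t-\chi\ge2t+1$.

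Let $(S_x)$ be the $(q(k'),\rho(L)+1)$-grid from Proposition 5, and let $M\in\mathbb N$ exceed all coordinates in $T(L)$. The sets
$$S'\times\{Mj:j\in S_x\}$$
have exactly $k$ atoms and are consistent with $T(L)$. They form a grid with the same parameters. Since $q(k')\ge t^2$, this contradicts Lemma 3. ∎

## 6 Conclusion

Table 1 collects the results. The linear and quadratic lower bounds count negative examples alone, so no finite supply of positive examples can offset them. Since $k$ positive examples suffice in the preference-based model [3], the quadratic cost in the plane is caused by the requirement that each concept be reached after finitely many stages.

| Teaching task | Examples per concept | Reference |
|---|---|---|
| Fixed $L$ in $\mathrm{LINSET}^m_k$, complement covered by finitely many axis-parallel lines | $O(1)$ | Thm 11(I) |
| Any other fixed $L$ meeting every axis | $\Theta(k)$ | Thm 11(II) |
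| Fixed $L$ with $s\le k-3$ atoms, missing an axis | $\ge\lfloor(k-s-1)^2/4\rfloor$ | Thm 11(III) |
| $\mathrm{LINSET}^2_{=2}$ | $3$ | Thm 12(I) |
| $\mathrm{LINSET}^2_{=k}$, $k\ge8$ | $\ge\lfloor k/8\rfloor^2$ | Thm 12(II) |
| $\text{CF-LINSET}_k$ in finitely many stages, $k\ge3$ | $\ge\lfloor(k-1)^2/4\rfloor$ | Thm 6 |

**Table 1.** Summary of results. Implied constants depend on $L$.

We leave open whether $O(k^2)$ examples suffice to teach $\text{CF-LINSET}_k$ in finitely many stages, or to reach a fixed full-dimensional linear set that misses an axis.
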